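# Local Minima in Supervised Learning with Non-Maximally Entangled States

Claude

*Autonomous unpublished manuscript*

**Abstract.** One training sample of full Schmidt rank determines an unknown unitary operator. Mandl et al. showed that maximal entanglement flattens the loss landscape of a fully expressive model. They proposed non-maximally entangled samples as a remedy and left open whether these lead to local minima. We study how far this remedy can be taken when the model is a closed connected group of unitaries that contains the target. For every such group that acts irreducibly, we construct a sample of full Schmidt rank whose loss has no local minimum on the group except the target. Its squared Schmidt coefficients decay geometrically, with a ratio independent of the group and the dimension. No ratio of $0.21$ or more works for all groups, and for some reducible groups no training set works. For rotations of a spin with $d\ge4$ levels, we give samples of arbitrarily small entanglement entropy with at least $\lfloor (d-1)/2\rfloor$ local minima of high risk. A randomly initialized warm start by gradient flow through these samples fails with probability at least $1-2/d$. In the same model, an explicit sample within one ebit of maximal entanglement has no spurious local minima, and a constant entropy deficit is necessary. Our results concern exact loss values and do not bound the training time.

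## 1 Introduction

In supervised learning of a unitary operator, a model is adjusted until it reproduces the action of a target operator on given training samples. Entanglement with a reference system makes these samples more informative. In particular, zero loss on one sample of full Schmidt rank implies zero risk [2].

Mandl, Barzen, Bechtold, Leymann and Stiliadou [1] identified a cost of this advantage. For optimization over all $n$-qubit unitaries, they compared the best loss improvement in small balls around hypotheses of equal loss. The ratio between a maximally entangled and a separable sample is $\mathcal O(2^{-n/2})$. Based on simulations, they suggested non-maximally entangled (NME) samples of high Schmidt rank and low entanglement entropy, either for the whole training or as a warm start. They also suspected that such samples might create local minima, and left this question open.

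For the full unitary group, no single sample creates spurious local minima [3]. Smaller groups behave differently. For spin rotations, the loss of the maximally entangled sample is known to have many of them [4]. It is therefore unclear whether a restricted model admits any sample that both determines the target and avoids spurious local minima.

We show that every irreducible group model admits such a sample. One formula gives the sample for all of these models, and it does not depend on the target. We complement this construction with examples that limit the admissible decay of its coefficients and show that irreducibility cannot be dropped.

We then examine spin rotations in detail. Here the ratio studied in [1] can be exactly zero. The suspected local minima occur even at arbitrarily small entropy, and they defeat a natural warm start. Nevertheless, giving up less than one ebit removes all spurious local minima. This entropy deficit is optimal among all samples up to a constant factor.

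Section 2 introduces the setting, and Section 3 gives a motivating example. Section 4 treats irreducible models, and Section 5 treats spin rotations. We discuss the results in Section 6, review related work in Section 7, and conclude in Section 8. The appendices contain the proofs.

## 2 Background

### 2.1 Learning from an Entangled Sample

Let $|\alpha\rangle\in\mathcal H_X\otimes\mathcal H_R$ be a training input, where both factors have dimension $d\ge2$. The eigenvalues of $\rho=\operatorname{Tr}_R|\alpha\rangle\langle\alpha|$ are its squared Schmidt coefficients. Its Schmidt rank is the rank of $\rho$, and its entanglement entropy is $E=-\operatorname{Tr}\rho\ln\rho$. One ebit corresponds to $\ln 2$.

For a target $U$ and a hypothesis $V$, the loss used in [1] is
$$L_\rho(V)=1-|\langle\alpha|U^\dagger V\otimes I|\alpha\rangle|^2=1-|\operatorname{Tr}(\rho\,U^\dagger V)|^2. \tag{1}$$
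We therefore specify a sample by $\rho$, and we call $1-L_\rho$ the fidelity. Separable samples have rank one, and maximally entangled samples have $\rho=I/d$.

The risk is the average loss over Haar-random inputs in $\mathcal H_X$. It equals [2]
$$R_U(V)=\frac{d}{d+1}\,L_{I/d}(V). \tag{2}$$
If $\rho$ has full rank, then $\operatorname{Tr}(\rho U^\dagger V)$ is a convex combination of the eigenvalues of $U^\dagger V$ with positive weights. Zero loss then forces $V=U$ up to a global phase. We identify operators that differ by such a phase.

### 2.2 Models and Local Minima

A *model* is a closed connected subgroup $K$ of the unitary group $\mathcal U(d)$, such as the group generated by the parameterized gates of a quantum circuit. We always assume $U\in K$. A local minimum of the loss on $K$, strict or not, is *spurious* if its loss is positive.

Following [1], we use the distance $d_F'(V,W)=\sqrt{2d-2|\operatorname{Tr}V^\dagger W|}$ and the improvement
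$$\Lambda_\rho(V,R)=L_\rho(V)-\min\{L_\rho(W): W\in K,\ d_F'(V,W)\le R\}.$$
Thus $V$ is a local minimum exactly when $\Lambda_\rho(V,R)=0$ for some $R>0$. Gradient flow refers to the Riemannian metric induced by the Frobenius norm.

### 2.3 Irreducible Models

A model is *irreducible* if it leaves no nonzero proper subspace of $\mathcal H_X$ invariant. Examples include all unitaries, products of single-qubit gates, spin rotations, and mode transformations of a fixed number of bosons or fermions.

We use standard Lie theory [5]. Up to phases, an irreducible model is the image of an irreducible representation $D$ of a compact, simply connected, semisimple group $G$. Fix a maximal torus $T$ and simple roots $\alpha_1,\dots,\alpha_r$, and let $\lambda$ be the highest weight. Every weight has the form $\lambda-\sum_i\mu_i\alpha_i$ with $\mu\in\mathbb Z_{\ge0}^r$. The *level operator* $N$ acts on this weight space as multiplication by $|\mu|=\sum_i\mu_i$. For products of single-qubit gates, $N$ is the Hamming weight.

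## 3 Motivation and Problem Statement

Consider rotations of a three-level spin and a sample $\rho=\operatorname{diag}(c_0,c_1,c_2)$. If $U^\dagger V$ is a rotation by $\varphi$ about the $z$-axis, the fidelity is
$$|c_0+c_1e^{i\varphi}+c_2e^{2i\varphi}|^2=\text{const}+2c_1(c_0+c_2)\cos\varphi+2c_0c_2\cos2\varphi .$$
It has an unwanted local maximum at $\varphi=\pi$ whenever $4c_0c_2>c_1(c_0+c_2)$.

This condition holds for all $c_0\ge c_1=c_2>0$, however close the sample is to a separable one. For coefficients proportional to $(1,q,q^2)$ with $q<2-\sqrt3$, the fidelity instead decreases on all of $[0,\pi]$. The outcome thus depends on the ratios between the small coefficients, to which the entropy is almost insensitive.

The example raises two questions. Can the coefficients always be arranged to remove all spurious local minima, on the whole group and in any dimension? How much entanglement can such a sample retain?

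## 4 Optimizing over Irreducible Groups

### 4.1 A Sample without Spurious Local Minima

For $0<q\le1$, define the *geometric sample*
$$\rho_q=\frac{q^N}{\operatorname{Tr}q^N}. \tag{3}$$
It has full Schmidt rank, and its purification is the thermofield double state of $N$. The sample is maximally entangled at $q=1$ and tends to a separable sample as $q\to0$.

We locate the maxima of its fidelity in two steps. In both lemmas, $G$ is simple and $D$ is a nontrivial irreducible representation.

**Lemma 1.** *There is an absolute constant $q_1>0$ such that, for $0<q\le q_1$, every local maximum of $g\mapsto|\operatorname{Tr}(\rho_qD(g))|$ on $G$ lies in $T$.*

**Lemma 2.** *There is an absolute constant $q_2>0$ such that, for $0<q\le q_2$, every local maximum of the restriction of this function to $T$ lies in the center of $G$.*

Lemma 1 rests on the maximum modulus principle. Lemma 2 rests on an expansion of the logarithm of the character, with bounds that are uniform in $G$ and $D$. Together, they give our main result.

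**Theorem 1.** *There is an absolute constant $q_0>0$ with the following property. For every dimension $d$, every irreducible model $K\subseteq\mathcal U(d)$, every target $U\in K$, and every $0<q\le q_0$, the target is the only local minimum of $L_{\rho_q}$ on $K$.*

The analysis in [1] considers an optimizer that searches a ball exhaustively. With the geometric sample, this optimizer always succeeds.

**Corollary 1.** *Under the assumptions of Theorem 1, fix $R>0$ and $V_0\in K$. Let $V_{k+1}$ minimize $L_{\rho_q}$ over the ball of radius $R$ around $V_k$ in $K$. Then $R_U(V_k)=0$ after finitely many steps.*

Appendix A proves these four statements.

### 4.2 Limits of the Construction

Theorem 1 cannot be extended to slow decay or to reducible models. For a training set with several samples, the loss is the average of (1).

**Theorem 2.**

1. *Let $d\ge7$ be odd and let $K=\mathrm{SO}(d)$. For every $q\in[0.21,1]$, the loss $L_{\rho_q}$ has a spurious local minimum. Hence $q_0<0.21$.*
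2. *For every integer $M\ge2$, there is a reducible two-qubit model in which every training set whose loss vanishes only at the target has at least $M-1$ spurious local minima.*

Both examples are analyzed in Appendix B.

## 5 Optimizing over Spin Rotations

The *spin model* is the $d$-dimensional irreducible representation of $\mathrm{SU}(2)$. It consists of the operators $e^{-i\vartheta_1J_z}e^{-i\vartheta_2J_y}e^{-i\vartheta_3J_z}$ and acts on $n$ qubits when $d=2^n$. Let $|\psi\rangle$ be the top eigenvector of $J_z$.

### 5.1 Concentrated Samples and Warm Starts

The simplest samples of full Schmidt rank and low entropy have one large coefficient and equal small ones:
$$\sigma_\varepsilon=(1-\varepsilon)|\psi\rangle\langle\psi|+\varepsilon I/d .$$
They interpolate between the two types of sample compared analytically in [1].

**Theorem 3.** *Consider the spin model with $d\ge4$.*

1. *The separable sample $\sigma_0$ has no spurious local minima. For every $\varepsilon\in(0,1]$, the sample $\sigma_\varepsilon$ has at least $\lfloor(d-1)/2\rfloor$ spurious local minima, with distinct rotation angles relative to $U$. Each of these has loss below $2\varepsilon$ and risk at least $7/10$.*
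2. *For $\varepsilon=1$, each of these minima $V$ satisfies $\Lambda_{I/d}(V,R)=0$ for all $R\le\sqrt d/3$.*
3. *Start at a Haar-random point of $K$ and follow the gradient flow for $\sigma_0$ to its limit. Then follow the gradient flow for $\sigma_{\varepsilon(\tau)}$, with any piecewise continuous schedule $\varepsilon(\tau)\in[0,1]$. With probability at least $1-2/d$, the risk is at least $7/10$ throughout this second stage.*

The number of minima for $\varepsilon=1$ is due to Wu, Hsieh and Rabitz [4]. Part 1 shows that minima persist for every positive $\varepsilon$. For small $\varepsilon$ they combine low loss with high risk, as suspected in [1].

By parts 1 and 2, the ratio of improvements at equal loss can be zero. This remains true for radii that are a constant fraction of the largest possible distance $\sqrt{2d}$.

### 5.2 The Largest Admissible Entropy

A different choice of coefficients removes all of these minima and retains almost all of the entanglement. Define
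$$\rho_*=\frac{3}{4d(d^2-1)}\Big[\big(2J_z+\sqrt{d^2-2}\,I\big)^2+I\Big]. \tag{4}$$

**Theorem 4.** *Consider the spin model with $d\ge4$.*

1. *The sample $\rho_*$ has full Schmidt rank, entropy $E\ge\ln d-\ln(9/5)$, and no spurious local minima. Gradient flow from a Haar-random point of $K$ converges to the target with probability one. Moreover, $R_U(V)\le7L_{\rho_*}(V)$ for all $V\in K$.*
2. *Every sample without spurious local minima, in any Schmidt basis, has $E\le\ln d-1/200$.*

The largest entropy compatible with the absence of spurious local minima in this model is therefore $\ln d-\Theta(1)$. Appendix C proves Theorems 3 and 4.

## 6 Discussion

### 6.1 Entropy and Schmidt Coefficients

The simulations in [1] identify entropy as a predictor of local improvement from random starting points. Our results show that it does not predict local minima. In one model and one Schmidt basis, a sample of nearly zero entropy has exponentially many spurious minima in the number of qubits, while a sample of nearly maximal entropy has none.

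Theorem 3 also shows that Theorem 1 does not follow from continuity. Both $\sigma_\varepsilon$ and $\rho_q$ approach the same separable sample, but only the second family avoids spurious minima near that limit.

### 6.2 Scope

Our statements concern the group $K$. A local minimum on $K$ remains one under any continuous parameterization that reaches it. The converse holds at parameters where the Jacobian onto $K$, modulo phases, is surjective. Other parameter values may contribute additional minima.

The results do not remove loss concentration. By Schur orthogonality, the mean fidelity over an irreducible model is $\operatorname{Tr}(\rho^2)/d$. Theorem 1 also does not exclude degenerate saddle points, and we prove convergence of gradient flow to the target only for the spin model. Finally, the constant $q_0$ from our proof is small, and we have not optimized it.

## 7 Related Work

The closest results come from quantum control. Dominy, Ho and Rabitz [3] classified the critical points of weighted fidelities of the form (1) on the full unitary group and found no traps. Wu, Hsieh and Rabitz [4] observed that the unweighted fidelity on a subgroup is given by a character. They counted its traps for $\mathrm{SU}(2)$ and exhibited examples for $\mathrm{SU}(3)$. To our knowledge, a weighting of full rank that removes the traps in every irreducible representation has not been given before.

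The expectation value of an observable in the dynamical Lie algebra has no suboptimal local minima on a group orbit. This follows from Atiyah's work on moment maps [6] and was recently used for variational algorithms in [7]. The fidelity (1) is generally not of this form. Other works study overparameterization [8], traps in shallow circuits [9], traps in objectives with several terms [10], and loss variance through representation theory [11].

Our proofs adapt several classical ideas. The induction in Lemma 5 follows Dobrushin's treatment [12] of polymer expansions [13]. Kostant's convexity theorem [14] suggested Lemma 1, although the proof does not use it. The monotonicity calculation for $\rho_*$ is modeled on Sonin's argument for orthogonal polynomials [15].

## 8 Conclusion

For every irreducible group model, one NME sample suffices both to determine the target and to exclude spurious local minima on the group. Low entropy alone does not achieve this, and for spin rotations it is not needed either. It remains open to find the largest admissible entropy for general irreducible models and to bound the training time for the samples constructed here.

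## Appendix A: Local Minima for Geometric Samples

Until Section A.4, $G$ is simple and $\lambda\ne0$. Let $\Gamma$ be the Dynkin diagram, viewed as a simple graph, and let
$$S=\{i\in\Gamma:\langle\lambda,\alpha_i^\vee\rangle>0\}.$$
We write roots in the basis of simple roots. The support of a vector is the set of its nonzero coordinates, and its height is their sum. Let $m_\mu$ be the multiplicity of the weight $\lambda-\sum_i\mu_i\alpha_i$, and put
$$F(x)=\sum_\mu m_\mu x^\mu .$$
For $J\subseteq\Gamma$, let $F_J$ be obtained by setting $x_i=0$ for $i\notin J$.

We use the following standard facts [5].

- **(R1)** The weight spaces with $\operatorname{supp}\mu\subseteq J$ sum to an irreducible module of the Levi subalgebra with simple roots $J$. Hence $F_J$ factors over the connected components of $J$. In particular, $m_{\mu+\mu'}=m_\mu m_{\mu'}$ when the supports are disjoint and nonadjacent.
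- **(R2)** The multiplicity $m_\mu$ is at most the number of multisets of positive roots that sum to $\mu$ and whose members all have support meeting $S$. This follows from the Poincaré–Birkhoff–Witt theorem, since the lowering operators of the other positive roots annihilate the highest weight vector.
- **(R3)** The graph $\Gamma$ is a tree with at most three leaves. Hence at most three nodes lie at a given distance from any node, and a connected set has at most three outside neighbors.
- **(R4)** Roots have connected support. A root system of rank $r$ has at most $r$ positive roots of each height [16]. In the classical types, support and height determine a positive root. Hence, in every type, at most eight positive roots share a support and a height.

Let $h_j=1+\operatorname{dist}(j,S)$, and let $P_j$ be the set of shortest paths from $S$ to $j$. We identify a path with the indicator vector of its nodes. Each path in $P_j$ has $h_j$ nodes, and $1\le|P_j|\le3$ by (R3). A path is *ascending* if $h$ increases by one at every step. A single node counts as an ascending path.

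### A.1 The Logarithm of the Character

**Lemma 3.** *Suppose that $\operatorname{supp}\mu$ is connected, contains $j$, and meets $S$. Then $k=|\mu|-h_j\ge0$, with equality only for $\mu\in P_j$. Moreover, $\mu$ is a sum of at most $k+1$ ascending paths.*

*Proof.* Choose a path from $S$ to $j$ inside the support. Its number of nodes $l$ satisfies $h_j\le l\le|\mu|$, which proves the first claim.

Along the path, $h$ goes from $1$ to $h_j$ and changes by at most one per step. Thus at most $l-h_j$ steps fail to increase it. Cutting at these steps leaves at most $l-h_j+1$ ascending paths. The rest of $\mu$ is a sum of $|\mu|-l$ single nodes. ∎

**Lemma 4.** *There is an absolute constant $A\ge1$ such that, for all $j\in\Gamma$ and $k\ge0$,*
$$\sum_{\substack{\operatorname{supp}\mu\text{ connected}\\ \mu_j>0,\ |\mu|=h_j+k}}m_\mu\le A^{k+1}.$$

*Proof.* We count the multisets in (R2). Every node of $S\cap\operatorname{supp}\mu$ belongs to
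$$S'=\{i\in S: h_j-1\le\operatorname{dist}(i,j)\le h_j+k-1\},$$
and $|S'|\le3(k+1)$ by (R3).

Some root in the multiset has $j$ in its support. This support also contains a node $i\in S'$, and hence the path from $i$ to $j$, which has at least $h_j$ nodes. The support arises from this path by adding at most $k$ neighboring nodes, one at a time. By (R3), there are at most $4^k$ such supports for each $i$. The height of the root lies between $h_j$ and $h_j+k$. By (R4), there are at most $24(k+1)^24^k$ choices for this root.

The remaining roots have total height at most $k$, and each has support meeting $S'$. A root of height $l$ whose support contains a given node lies in the ball of radius $l-1$ around that node. This ball has at most $3l$ nodes, so (R4) allows at most $3l$ such roots. Thus at most $9(k+1)l$ roots of height $l$ are available.

Evaluating the generating function for multisets at $1/2$ bounds the number of choices for the remaining roots by
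$$2^k\prod_{l\ge1}(1-2^{-l})^{-9(k+1)l}.$$
Since $\sum_l l\,2^{-l}$ converges, the product of the two bounds is at most $A^{k+1}$ for an absolute $A$. ∎

Set $t=1/(100A)$ and $B=8A$. Write the formal logarithm of $F$ as $\log F=\sum_{\mu\neq0}\gamma_\mu x^\mu$. Its coefficients are real.

**Lemma 5.**

1. *If $\gamma_\mu\ne0$, then $\operatorname{supp}\mu$ is connected and meets $S$. If $\mu\in P_j$, then $\gamma_\mu=1$.*
2. *For every $j$, we have $\sum_{\mu:\,\mu_j>0}|\gamma_\mu|\,t^{|\mu|-h_j}\le B$.*
3. *The polynomial $F$ has no zeros with $\max_i|x_i|\le t$.*

*Proof.* The number $\gamma_\mu$ is also the coefficient of $x^\mu$ in $\log F_{\operatorname{supp}\mu}$. By (R1), it vanishes if the support is disconnected. If the support misses $S$, then $F_{\operatorname{supp}\mu}=1$ by (R2).

A path $\mu\in P_j$ contains exactly one node $i\in S$. Every nonconstant monomial of $F_{\operatorname{supp}\mu}$ is divisible by $x_i$. A product of two or more of them cannot equal $x^\mu$, so $\gamma_\mu=m_\mu$. By (R2), $m_\mu\le1$. To see that $m_\mu\ge1$, subtract the simple roots of the path from $\lambda$ in order. At every step, the current weight pairs positively with the next coroot, so the result is again a weight. This proves part 1.

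For the other parts, we work in the Banach algebra of power series with norm $\|\sum c_\mu x^\mu\|=\sum|c_\mu|t^{|\mu|}$. Let $b_i=4At^{h_i}\le1/25$. We prove by induction on $|J|$ that
$$\|F_J/F_{J\setminus\{j\}}-1\|\le b_j\qquad(j\in J\subseteq\Gamma). \tag{5}$$

Let $[\mu]$ denote $\operatorname{supp}\mu$ together with its neighbors. Sort the monomials of $F_J$ by the component of their support that contains $j$. By (R1),
$$F_J=F_{J\setminus\{j\}}+\sum_\mu m_\mu x^\mu F_{J\setminus[\mu]},$$
where the sum runs over $\mu$ with connected support and $j\in\operatorname{supp}\mu\subseteq J$.

Consider a nonzero term, and write $|\mu|=h_j+k$. Lemma 3 and (R3) give
$$\sum_{i\in[\mu]}b_i\le4A\Big(\frac{(k+1)t}{1-t}+3t\Big)\le20At(k+1)=\frac{k+1}{5}.$$
Remove the nodes of $[\mu]$ from $J\setminus\{j\}$ one at a time. The induction hypothesis applies at every removal, so
$$\Big\|\frac{F_{J\setminus[\mu]}}{F_{J\setminus\{j\}}}\Big\|\le\prod_{i\in[\mu]}(1-b_i)^{-1}\le e^{2(k+1)/5}\le2^{k+1}.$$
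For $|J|=1$, no node is removed and the ratio is $1$. By Lemma 4, the left side of (5) is at most
$$\sum_{k\ge0}(2A)^{k+1}t^{h_j+k}\le4At^{h_j}=b_j.$$
This completes the induction.

The terms of $\log F$ divisible by $x_j$ sum to $\log(F/F_{\Gamma\setminus\{j\}})$. By (5), this series has norm at most $2b_j=Bt^{h_j}$, which is part 2. Consequently, $\log F$ converges absolutely for $\max_i|x_i|\le t$, and its exponential $F$ does not vanish there. ∎

### A.2 Proof of Lemma 1

We take $q_1=t$. Let $\mathfrak g$ and $\mathfrak t$ be the Lie algebras of $G$ and $T$. Let $\chi$ be the character of $D$, extended holomorphically to the complexification $G_{\mathbb C}$. Choose $H\in i\mathfrak t$ with $\alpha_i(H)=\ln(1/q)$ for all $i$, and put $a=e^H$. Then $\rho_q$ is a positive multiple of $D(a)$.

Let $g$ be a local maximum of $|\chi(a\,\cdot\,)|$ on $G$, and define
$$\mathfrak z=\{X\in\mathfrak t:\operatorname{Ad}(g)X=X\}.$$
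The centralizer of $\mathfrak z$ in $G$ is the centralizer of a torus and is therefore connected. It contains $T$ and $g$. The center of its Lie algebra lies in $\mathfrak t$ and is fixed by $g$, so this center equals $\mathfrak z$.

The Lie algebra of the centralizer is thus $\mathfrak z\oplus\mathfrak c$ with $\mathfrak c$ semisimple. Let $C$ and $C_{\mathbb C}$ be the connected subgroups with Lie algebras $\mathfrak c$ and $\mathfrak c_{\mathbb C}$. If $\mathfrak c=0$, the centralizer is $T$, and we are done. We assume $\mathfrak c\ne0$ and derive a contradiction.

*Step 1: The character is constant on $MC_{\mathbb C}$, where $M=ag$.* The element $M$ normalizes $C_{\mathbb C}$, so we have a map
$$C_{\mathbb C}\times C\to MC_{\mathbb C},\qquad(v,w)\mapsto vMwv^{-1}.$$
After left translation by $M^{-1}$, its differential at $(1,1)$ is
$$(Y,X)\mapsto(\operatorname{Ad}(M^{-1})-1)Y+X .$$

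We claim that this real-linear map is onto $\mathfrak c_{\mathbb C}$. The real part of the Killing form of $\mathfrak g_{\mathbb C}$ is nondegenerate on $\mathfrak c_{\mathbb C}$. Let $\xi\in\mathfrak c_{\mathbb C}$ be orthogonal to the image. Orthogonality to all $X\in\mathfrak c$ gives $\xi\in i\mathfrak c$. Orthogonality to the terms in $Y$ gives $\operatorname{Ad}(M)\xi=\xi$.

View these elements as matrices through $D$, which is faithful on $\mathfrak g_{\mathbb C}$. Then $\xi$ is Hermitian and commutes with $M$. It therefore commutes with $MM^\dagger=a^2$, with $a$, and with $g$. No root vanishes on $H$, so commuting with $a$ forces $\xi\in i\mathfrak t$. Hence $\xi\in i\mathfrak z\cap i\mathfrak c=0$, which proves the claim.

By the submersion theorem, every point of $MC_{\mathbb C}$ near $M$ is conjugate to $agw$ for some $w\in C$ near $1$. Thus $|\chi|$ has a local maximum at $M$ on the connected complex manifold $MC_{\mathbb C}$. By the maximum modulus principle, $\chi$ is constant there.

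*Step 2: The character is unbounded on $MC_{\mathbb C}$.* Put $\mathfrak t'=\mathfrak t\cap\mathfrak c\neq0$, so that $\mathfrak t=\mathfrak z\oplus\mathfrak t'$. Write $H=H_0+H'$ with $H_0\in i\mathfrak z$ and $H'\in i\mathfrak t'$. Write $g=e^{X_0}g'$ with $X_0\in\mathfrak z$ and $g'\in C$. Then $MC_{\mathbb C}=zC_{\mathbb C}$ for $z=e^{H_0+X_0}$.

Choose a nonzero $Y\in i\mathfrak t'$ such that every root vanishing on $Y$ vanishes on all of $\mathfrak t'$. The matrix representing $Y$ is nonzero, Hermitian and traceless. Its largest eigenvalue $y$ is therefore positive. Let $\mathcal V$ be the corresponding eigenspace.

Apply (R1) with a positive system for which $Y$ is dominant. It shows that $\mathcal V$ is an irreducible module of the centralizer of $Y$ in $\mathfrak g_{\mathbb C}$. We order the roots of this centralizer by the original positive system. Each of its positive roots $\beta$ vanishes on $\mathfrak t'$, so
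$$|e^{-\beta}(z)|=e^{-\beta(H_0)}=e^{-\beta(H)}\le q\le t .$$

The trace of $z$ on $\mathcal V$ is a nonzero exponential times one polynomial $F$ for each simple factor that acts nontrivially. These polynomials are evaluated at numbers $e^{-\beta}(z)$. By Lemma 5(3), none of them vanishes. Therefore
$$\lim_{s\to\infty}e^{-sy}\chi(ze^{sY})=\operatorname{Tr}(D(z)|_{\mathcal V})\ne0 .$$
Since $ze^{sY}\in MC_{\mathbb C}$ and $y>0$, this contradicts Step 1. ∎

### A.3 Proof of Lemma 2

We take $q_2=t/(800B)$ and put $\eta=1/100$. For $g\in T$, define angles by $e^{i\theta_j}=e^{-\alpha_j}(g)$. These are local coordinates on $T$, and they all vanish modulo $2\pi$ exactly on the center of $G$. Up to an additive constant,
$$\ln|\operatorname{Tr}(\rho_qD(g))|=\sum_\mu\gamma_\mu q^{|\mu|}\cos(\mu\cdot\theta). \tag{6}$$
Since $q<t$, this series can be differentiated term by term.

Let $\theta$ be a local maximum. Write $|y|_\circ$ for the distance from $y$ to $2\pi\mathbb Z$, and set
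$$\delta=\max_j\max_{p\in P_j}|p\cdot\theta|_\circ\le\pi .$$
Every ascending path is either a shortest path from $S$ or a difference of two such paths. This follows by extending it backwards to $S$. In particular, $|\theta_j|_\circ\le2\delta$, so it suffices to prove $\delta=0$.

Fix $j$. If $\gamma_\mu\ne0$, $\mu_j>0$ and $|\mu|=h_j+k$, then Lemmas 3 and 5(1) give
$$\mu_j\le k+1,\qquad|\mu\cdot\theta|_\circ\le2(k+1)\delta .$$
The terms with $k=0$ are exactly the paths in $P_j$, each with coefficient one. For the others, Lemma 5(2) and $(k+1)^2\le4^k$ give
$$\sum_{\mu:\ \mu_j>0,\ k\ge1}2(k+1)^2|\gamma_\mu|q^k\le\frac{8Bq}{t}\le\eta .$$

The first derivative of (6) in $\theta_j$ vanishes, and the second is nonpositive. Divide both by $q^{h_j}$. For $z_j=\sum_{p\in P_j}e^{ip\cdot\theta}$, we obtain
$$|\operatorname{Im}z_j|\le\eta\delta,\qquad\operatorname{Re}z_j\ge-\eta .$$
If $|z_j|\ge1/2$, these inequalities force $\operatorname{Re}z_j>0$, and hence
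$$|\arg z_j|\le\frac\pi2\,\frac{|\operatorname{Im}z_j|}{|z_j|}\le\kappa,\qquad\kappa:=\pi\eta\delta . \tag{7}$$

We now show, by induction on $|P_j|\le3$, that
$$|p\cdot\theta|_\circ\le(2^{|P_j|}-1)\kappa\qquad(p\in P_j). \tag{8}$$
For $|P_j|=1$, this is (7). Otherwise, consider the longest final segment common to all paths in $P_j$, and let $\varphi$ be the sum of its angles. The paths enter this segment from at least two different nodes $u$. Removing the segment identifies $P_j$ with the disjoint union of the sets $P_u$, so $|P_u|<|P_j|$.

By induction, every phase $p\cdot\theta$ with $p\in P_j$ lies within $\kappa'=(2^{|P_j|-1}-1)\kappa$ of $\varphi$, modulo $2\pi$. Since $\kappa'\le3\pi^2\eta<\pi/3$, we have $|z_j|\ge1/2$, and $\arg z_j$ also lies within $\kappa'$ of $\varphi$. Now (7) gives $|p\cdot\theta|_\circ\le2\kappa'+\kappa$, which is (8).

It follows that $\delta\le7\pi\eta\delta$. Since $7\pi\eta<1$, we conclude that $\delta=0$. ∎

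### A.4 Proofs of Theorem 1 and Corollary 1

Take $q_0=\min(q_1,q_2)$, and write $U^\dagger V=D(g)$ up to a phase. The group $G$ is a product of simple groups, and $D$ is a tensor product of nontrivial irreducible representations. The level operator is additive over the factors. Hence $\rho_q$ is a tensor product, and the fidelity is a product of fidelities.

The fidelity is nonnegative, real analytic and not identically zero on the connected group $G$. It is therefore positive at every local maximum. Each component of such a maximum is then a local maximum of its own factor. By Lemmas 1 and 2, each component is central. By Schur's lemma, $D(g)$ is a scalar, so $V=U$. This proves Theorem 1.

For the corollary, the losses of the iterates are nonincreasing. By compactness, a subsequence converges to some $V_*$, whose loss is their limit. For large $k$ in this subsequence, the ball of radius $R$ around $V_k$ contains the ball of radius $R/2$ around $V_*$. Every $W$ in the smaller ball thus satisfies
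$$L_{\rho_q}(W)\ge L_{\rho_q}(V_{k+1})\ge L_{\rho_q}(V_*).$$
Hence $V_*$ is a local minimum, and $V_*=U$ by Theorem 1. Taking $W=U$ shows that $V_{k+1}$ has zero loss and therefore zero risk. ∎

## Appendix B: Proof of Theorem 2

**Part 1.** Write $d=2m+1$ with $m\ge3$. The level operator has the simple eigenvalues $0,\dots,2m$. In a suitable real basis, $\rho_q$ is therefore proportional to
$$a=\bigoplus_{l=1}^m\begin{pmatrix}\cosh b_l&-i\sinh b_l\\ i\sinh b_l&\cosh b_l\end{pmatrix}\oplus(1),\qquad b_l=l\ln(1/q).$$
We show that $g_0=\operatorname{diag}(-1,\dots,-1,1)$ is a local maximum of $|\operatorname{Tr}(ag)|$. It is not a scalar, so its loss is positive.

For $q=1$, the claim holds because $\operatorname{Tr}g_0=2-d$ is the minimum of the trace on $\mathrm{SO}(d)$.

For $q<1$, put $Y=-ag_0$, so that $\operatorname{Tr}Y=\sum_l2\cosh b_l-1>0$. For real antisymmetric $X$, the number $\operatorname{Tr}(YX)$ is purely imaginary, and
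$$|\operatorname{Tr}(Ye^X)|^2=(\operatorname{Tr}Y)^2+|\operatorname{Tr}(YX)|^2-(\operatorname{Tr}Y)\,\Omega(X)+\mathcal O(\|X\|^3),$$
where $\Omega(X)=\sum_{k<k'}(Y_{kk}+Y_{k'k'})X_{kk'}^2$. All diagonal entries of $Y$ exceed $1$, except for one entry equal to $-1$. Thus $\Omega$ is positive definite.

By the Cauchy–Schwarz inequality,
$$|\operatorname{Tr}(YX)|^2=\Big(\sum_l2\sinh b_l\,X_{2l-1,2l}\Big)^2\le\Big(\sum_l\frac{2\sinh^2b_l}{\cosh b_l}\Big)\Omega(X).$$
The Hessian is therefore negative definite if the last sum is smaller than $\operatorname{Tr}Y$. Equivalently, we need
$$\sum_{l=1}^m\frac2{\cosh b_l}=\sum_{l=1}^m\frac{4q^l}{1+q^{2l}}>1 .$$
Every term increases with $q\in(0,1)$. At $q=0.21$, the first three terms sum to more than $0.80+0.17+0.03=1$.

**Part 2.** Consider the model
$$V(\vartheta)=\operatorname{diag}(1,e^{iM\vartheta})\otimes\operatorname{diag}(1,e^{i(2M+1)\vartheta}),\qquad\vartheta\in\mathbb R/2\pi\mathbb Z .$$
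Since $M$ and $2M+1$ are coprime, distinct parameters give distinct operators, even up to phase. The frequencies of the diagonal entries are $0$, $M$, $2M+1$ and $3M+1$. Any two differ by at least $M$.

The derivative of any training loss is thus a trigonometric polynomial without frequencies below $M$. It is nonzero if the loss vanishes only at the target. The Sturm–Hurwitz theorem [17] states that such a polynomial changes sign at least $2M$ times per period. The loss therefore has at least $M$ local minima, and only one of them is the target. ∎

## Appendix C: Local Minima for Spin Rotations

Write $U^\dagger V=D(g)$ with
$$g=\begin{pmatrix}u&-\bar v\\ v&\bar u\end{pmatrix},\qquad u=x+iy,\qquad x=\cos\theta,\qquad\theta\in[0,\pi].$$
The metric is a multiple of the round metric on $\mathrm{SU}(2)=S^3$, in which $\theta(g)$ is the distance to the identity. The elements $\pm g$ give the same hypothesis. The torus $T$ is the circle $|u|=1$. Away from $T$, the map $g\mapsto(x,y)$ is a submersion.

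We have $\langle\psi|D(g)|\psi\rangle=u^{d-1}$. The character is the Chebyshev polynomial of the second kind of degree $d-1$:
$$\operatorname{Tr}D(g)=\chi(x)=d\,\Delta(\theta),\qquad\Delta(\theta)=\frac{\sin d\theta}{d\sin\theta}.$$
For $d\ge4$ and $\pi/d\le\theta\le\pi-\pi/d$, this formula and (2) give
$$|\Delta(\theta)|\le\frac1{d\sin(\pi/d)}\le\frac1{\sqrt8},\qquad R_U(V)\ge\frac45\cdot\frac78=\frac7{10}. \tag{9}$$
For integers $1\le k<d/2$, define the compact shell
$$\Sigma_k=\{g:k\pi/d\le\theta(g)\le(k+1)\pi/d\}.$$
The character vanishes on its boundary, and (9) holds throughout it.

### C.1 Proof of Theorem 3

**Part 1.** The fidelity of $\sigma_\varepsilon$ is $|f_\varepsilon|^2$, where
$$f_\varepsilon(g)=(1-\varepsilon)u^{d-1}+\varepsilon\Delta(\theta).$$
For $\varepsilon=0$, it increases strictly with $|u|$, so all local maxima are global.

Let $\varepsilon>0$. On the boundary of $\Sigma_k$, we have $|f_\varepsilon|\le1-\varepsilon$. At the point $u=e^{i\varphi}$ of $T$,
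$$|f_\varepsilon|^2=(1-\varepsilon)^2+2\varepsilon(1-\varepsilon)\cos((d-1)\varphi)\,\Delta(\varphi)+\varepsilon^2\Delta(\varphi)^2 . \tag{10}$$
For $\varphi$ slightly larger than $k\pi/d$, both $\cos((d-1)\varphi)$ and $\Delta(\varphi)$ have sign $(-1)^k$. Here we use $k<d/2$. Thus $|f_\varepsilon|>1-\varepsilon$ at such a point.

The maximum of $|f_\varepsilon|$ over $\Sigma_k$ is therefore attained at an interior point $g_k$. This is a local minimum of the loss, with value below $1-(1-\varepsilon)^2<2\varepsilon$. Its risk is at least $7/10$ by (9), and it is spurious because $\sigma_\varepsilon$ has full rank. The open intervals of angles defining the shells remain disjoint when $\theta$ is identified with $\pi-\theta$. This gives $\lfloor(d-1)/2\rfloor$ distinct rotation angles.

**Part 2.** Let $\varepsilon=1$ and $\theta_k=\theta(g_k)$. Comparing $g_k$ with the middle of its shell and using the concavity of the sine gives
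$$|\sin d\theta_k|\ge\frac{\sin(k\pi/d)}{\sin((k+\frac12)\pi/d)}\ge\frac k{k+\frac12}\ge\frac23 .$$
Hence $\theta_k$ is at least $2/(3d)$ away from both ends of its interval.

If $g'$ has lower loss than $g_k$, then neither $g'$ nor $-g'$ lies in $\Sigma_k$. By the triangle inequality, $\theta'=\theta(g_k^{-1}g')$ lies between $2/(3d)$ and $\pi-2/(3d)$. The function $\Delta$ is an average of cosines with frequencies below $d$, so it decreases on $[0,\pi/d]$. Together with (9) and symmetry, this gives
$$|\Delta(\theta')|\le\frac{\sin(2/3)}{4\sin(1/6)}<\frac{17}{18}.$$
The distance between the two hypotheses is therefore $\sqrt{2d(1-|\Delta(\theta')|)}>\sqrt d/3$.

**Part 3.** Use the orthogonal coordinates $u=e^{i\varphi}\cos\omega$ and $v=e^{i\varphi'}\sin\omega$ on $S^3$. The loss for $\sigma_0$ depends only on $\omega$. Its gradient flow preserves $\varphi$ and converges to $u=e^{i\varphi}$ whenever the initial $u$ is nonzero. The first stage thus ends at a uniformly random point of $T$.

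Each loss $L_{\sigma_\varepsilon}$ is invariant under conjugation of $g$ by $T$. These conjugations are isometries whose common fixed set is $T$. Hence the second stage remains in $T$ and ascends the function (10).

This function is even and $\pi$-periodic. Its derivative at $\varphi=\pi/d$ is
$$2\varepsilon(1-\varepsilon)\cot(\pi/d)\ge0 .$$
For every $\varepsilon$, the velocity at the endpoints of the arcs $\pm[\pi/d,\pi-\pi/d]$ therefore vanishes or points into the arcs. The velocity is Lipschitz in $\varphi$, uniformly in $\varepsilon$, so no trajectory leaves these arcs. They have total probability $1-2/d$, and (9) holds on them. ∎

### C.2 Proof of Theorem 4

**Part 1.** Put $\nu=d^2-1$ and $Z=2J_z$. The eigenvalues of $Z$ are $s=-(d-1),-(d-3),\dots,d-1$. Under the uniform distribution, their odd moments vanish, and their second and fourth moments are $\nu/3$ and $\nu(3\nu-4)/15$.

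The eigenvalues of (4) are
$$c_s=\frac3{4d\nu}\big(\nu+2\sqrt{\nu-1}\,s+s^2\big)>0 .$$
The moments give
$$\sum_sc_s=1,\qquad\sum_sc_s^2\le\frac9{5d},\qquad\sum_sc_ss^2-\Big(\sum_sc_ss\Big)^2=\frac{3\nu+1}{20}. \tag{11}$$
In particular, $E\ge-\ln\sum_sc_s^2\ge\ln d-\ln(9/5)$.

*A positivity estimate.* Let $w=1-x^2$. The polynomial $\chi$ satisfies
$$w\chi''-3x\chi'+\nu\chi=0 . \tag{12}$$
We claim that
$$\Theta(x):=(\nu-1)\chi'^2-2x\chi'\chi''+\tfrac12w\chi''^2>0\qquad(-1\le x\le1). \tag{13}$$

The zeros of $\chi$ are $\cos(k\pi/d)$ for $1\le k<d$. By Rolle's theorem, the zeros $x_l$ of $\chi'$ are real, simple, and smaller than $\cos(\pi/d)\le1-4/d^2$. If $w>2/d^2$, then $\Theta$ is a positive definite quadratic form in the nonzero vector $(\chi',\chi'')$, so (13) holds.

Now let $w\le2/d^2$. Since $\Theta$ is even, we may assume $x>0$. Then $1-x\le2/d^2$, so $x-x_l\ge(1-x_l)/2$ for all $l$. Differentiating (12) at $x=1$ gives $\chi''(1)/\chi'(1)=(\nu-3)/5$. Therefore
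$$0<\frac{\chi''(x)}{\chi'(x)}=\sum_l\frac1{x-x_l}\le\frac{2(\nu-3)}5 .$$
It follows that $\Theta\ge\big(\nu-1-\tfrac45(\nu-3)\big)\chi'^2>0$, which proves (13).

*Critical points.* The character formula extends to $\mathrm{SL}(2,\mathbb C)$ and gives
$$\operatorname{Tr}(e^{bZ}D(g))=\chi(x\cosh b+iy\sinh b).$$
Taking the first two derivatives at $b=0$ yields
$$\frac{4d\nu}3\operatorname{Tr}(\rho_*D(g))=\nu\chi+x\chi'-y^2\chi''+2i\sqrt{\nu-1}\,y\chi' .$$
By (12), the squared modulus of this expression is
$$W(x,y)=(\nu\chi+x\chi')^2+4\Theta\,y^2+\chi''^2y^4 .$$
By (13), $W$ increases strictly with $y^2$. A critical point outside $T$ must therefore have $y=0$. There, $\partial_y^2W=8\Theta>0$.

On $T$ we have $y^2=w$, and (12) reduces $W$ to
$$Q(x)=4(\nu\chi-x\chi')^2+4(\nu-1)w\chi'^2 .$$
Differentiating and substituting $\nu\chi-x\chi'=2x\chi'-w\chi''$ gives
$$Q'(x)=8x\big(\Theta+\tfrac12w\chi''^2\big). \tag{14}$$
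Apart from $g=\pm I$, the only critical points along $T$ thus have $x=0$. There, $Q''(0)>0$.

At every critical point other than the target, the Hessian of the loss therefore has a negative eigenvalue. In particular, there are no spurious local minima.

*Convergence.* Every gradient trajectory of a real-analytic function on a compact analytic Riemannian manifold converges to a critical point [18]. For a $C^1$ diffeomorphism, the initial points whose iterates converge to a fixed point with a derivative eigenvalue of modulus greater than one form a null set [19]. Applying this to the time-one map of the flow proves convergence to the target with probability one.

*Risk.* Replacing $g$ by $-g$ if necessary, assume $\theta\le\pi/2$. Since $W(x,y)\le Q(x)$, the loss is at least its value on $T$ at the same angle:
$$L_{\rho_*}(V)\ge\ell(\theta):=\sum_{s,s'}2c_sc_{s'}\sin^2\frac{(s-s')\theta}2 .$$
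By (14), $\ell$ increases on $[0,\pi/2]$.

For $\theta\le\pi/(2d)$, use $|\sin\tau|\ge2|\tau|/\pi$ on $[-\pi/2,\pi/2]$ and (11) to obtain
$$\ell(\theta)\ge\frac{(3\nu+1)\theta^2}{5\pi^2}.$$
The same sum with uniform coefficients equals $L_{I/d}(V)$ and is at most $\nu\theta^2/3$. In this range, $R_U(V)\le(5\pi^2/9)\,\ell(\theta)\le7\ell(\theta)$.

For larger $\theta$, monotonicity gives $\ell(\theta)\ge(3d^2-2)/(20d^2)>1/7$. The bound then follows from $R_U(V)\le1$.

**Part 2.** Suppose that a sample $\rho$ has $E>\ln d-1/200$. Pinsker's inequality for its eigenvalues gives
$$\|\rho-I/d\|_1\le\sqrt{2(\ln d-E)}<1/10 .$$
Hence $f(g)=\operatorname{Tr}(\rho D(g))$ differs from $\Delta(\theta)$ by less than $1/10$ everywhere.

On the boundary of $\Sigma_1$, we have $|f|<1/10$. At $\theta=3\pi/(2d)$, we have $|\Delta|\ge2/(3\pi)>1/5$, and thus $|f|>1/10$. The fidelity therefore has a local maximum in the interior of $\Sigma_1$. By (9), $|f|<1/\sqrt8+1/10<1$ at this point, so it is a spurious local minimum of the loss. ∎

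## References

[1] A. Mandl, J. Barzen, M. Bechtold, F. Leymann, and L. Stiliadou. Loss behavior in supervised learning with entangled states. arXiv:2509.10141, 2025.

[2] K. Sharma, M. Cerezo, Z. Holmes, L. Cincio, A. Sornborger, and P. J. Coles. Reformulation of the no-free-lunch theorem for entangled datasets. *Physical Review Letters* 128:070501, 2022.

[3] J. Dominy, T.-S. Ho, and H. Rabitz. Characterization of the critical sets of quantum unitary control landscapes. arXiv:1102.3502, 2011.

[4] R.-B. Wu, M. A. Hsieh, and H. Rabitz. The role of controllability in optimizing quantum dynamics. arXiv:0910.4702, 2009.

[5] A. W. Knapp. *Lie Groups Beyond an Introduction*. Second edition, Birkhäuser, 2002.

[6] M. F. Atiyah. Convexity and commuting Hamiltonians. *Bulletin of the London Mathematical Society* 14:1–15, 1982.

[7] B. Tsvelikhovskiy. Circuit synthesis for variational quantum algorithms: The depth of algebra and geometry. arXiv:2610.22689, 2026.

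[8] M. Larocca, N. Ju, D. García-Martín, P. J. Coles, and M. Cerezo. Theory of overparametrization in quantum neural networks. *Nature Computational Science* 3:542–551, 2023.

[9] E. R. Anschuetz and B. T. Kiani. Quantum variational algorithms are swamped with traps. *Nature Communications* 13:7760, 2022.

[10] X. Ge, S. Cheng, G. Zhang, and R.-B. Wu. Optimization landscapes of variational quantum algorithms. arXiv:2603.05190, 2026.

[11] P. Alcântara, L. Morais, and R. Chaves. A representation-theoretic framework for characterizing barren plateaus. arXiv:2609.04462, 2026.

[12] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2* 177:59–81, 1996.

[13] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics* 103:491–498, 1986.

[14] B. Kostant. On convexity, the Weyl group and the Iwasawa decomposition. *Annales scientifiques de l'École Normale Supérieure* 6:413–455, 1973.

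[15] G. Szegő. *Orthogonal Polynomials*, Chapter VII. Fourth edition, American Mathematical Society, 1975.

[16] B. Kostant. The principal three-dimensional subgroup and the Betti numbers of a complex simple Lie group. *American Journal of Mathematics* 81:973–1032, 1959.

[17] A. Hurwitz. Über die Fourierschen Konstanten integrierbarer Funktionen. *Mathematische Annalen* 57:425–446, 1903.

[18] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.

[19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176:311–337, 2019.
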